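\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pfin}{\Pi_{\mathrm{fin}}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title[Almost Sure Convergence of Potentials]{Entropic Optimal Transport with Measurable Costs:\\ Almost Sure Convergence of Potentials}
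\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Schr\"odinger potentials of entropic optimal transport are known to be strongly compact as the regularization $\eps$ vanishes, provided that the cost is continuous and integrable under the product of the marginals. We remove both conditions and strengthen the mode of convergence. For every measurable cost with values in $[0,\infty]$ such that the entropic problem is finite, the potentials are compact in probability and their cluster points solve the limiting dual problem. If that problem has a unique solution, they converge pointwise outside a single nullset as $\eps\to0$. For a cost in $L^p$, the convergence is dominated in $L^p$. The pointwise statements rest on a maximal inequality for the potentials. The compactness extends to any finite number of marginals.
\end{abstract}

\keywords{Optimal Transport; Entropic Regularization; Schr\"odinger potentials; Maximal inequality}
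\subjclass[2020]{49Q22; 90C25}

\maketitle

\section{Introduction and Main Result}

Consider probability spaces $(\X,\mu)$ and $(\Y,\nu)$ with countably generated $\sigma$-fields, the product $P=\mu\otimes\nu$, and a measurable cost $c:\X\times\Y\to[0,\infty]$. With $\Pi$ denoting the couplings of $\mu$ and $\nu$, and $H$ the relative entropy, the entropic optimal transport problem with parameter $\eps>0$ reads
\begin{equation}\label{eq:EOT}
 I_\eps:=\inf_{\pi\in\Pi}\int c\,d\pi+\eps H(\pi|P).
\end{equation}
Our only assumption is that this value is finite, or equivalently,
\begin{equation}\label{eq:fin}
 \Pfin:=\Big\{\pi\in\Pi:\ \int c\,d\pi+H(\pi|P)<\infty\Big\}\neq\emptyset .
\end{equation}
There is then a unique minimizer $\pi_\eps$. All the minimizers are equivalent to the restriction of $P$ to one set $S\subset\{c<\infty\}$, and this set carries every element of $\Pfin$. As \eqref{eq:EOT} does not see the cost outside $S$, \emph{we redefine $c=\infty$ there.} Nothing changes if $c<\infty$ $P$-a.s., since then $S=\{c<\infty\}$. With this convention,
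\begin{equation}\label{eq:density}
 \frac{d\pi_\eps}{dP}=\exp\Big(\frac{f_\eps\oplus g_\eps-c}{\eps}\Big),\qquad (f\oplus g)(x,y):=f(x)+g(y),
\end{equation}
for a.s.\ finite measurable functions $f_\eps,g_\eps$, the \emph{Schr\"odinger potentials}. Proofs of these facts are included in Section~\ref{se:aux}.

If $c<\infty$ a.s., the potentials are unique up to an additive constant, which we fix as in \cite{NW23} by requiring $\int\arctan f_\eps\,d\mu=0$. In general $S$ may split into countably many pieces, each with its own constant, and Lemma~\ref{le:sums} provides a corresponding list of conditions of the same type. Pairs satisfying these conditions are called \emph{normalized}. We work with the versions of the potentials for which the Schr\"odinger equations
\begin{equation}\label{eq:SE}
 f_\eps(x)=-\eps\log\int e^{\frac{g_\eps(y)-c(x,y)}{\eps}}\,\nu(dy),\quad
 g_\eps(y)=-\eps\log\int e^{\frac{f_\eps(x)-c(x,y)}{\eps}}\,\mu(dx)
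\end{equation}
hold at every point. These versions may be infinite on a nullset depending on~$\eps$.

As $\eps\downarrow0$, the value $I_\eps$ decreases to
\[
 I_{0+}:=\inf_{\pi\in\Pfin}\int c\,d\pi .
\]
Suppose that $f,g$ are measurable and a.s.\ finite with $f\oplus g\le c$ $P$-a.s. Even if they are not integrable, $\int f\oplus g\,d\pi$ has the same value for all $\pi\in\Pfin$; see \cite{BS11} or Lemma~\ref{le:indep}. This value is therefore at most $I_{0+}$. We call $(f,g)$ \emph{Kantorovich potentials} if the bound is attained:
\begin{equation}\label{eq:Kant}
 f\oplus g\le c\quad P\text{-a.s.}\qquad\text{and}\qquad \int f\oplus g\,d\pi=I_{0+}\quad\text{for all }\pi\in\Pfin.
\end{equation}
For a continuous cost in $L^1(P)$ on Polish spaces, this is the usual notion and $I_{0+}$ is the Monge--Kantorovich value (Proposition~\ref{pr:classical}). For general costs the almost sure constraint is the appropriate one, because \eqref{eq:EOT} is insensitive to $P$-nullsets. The existence of Kantorovich potentials is part of our main result.

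\begin{theorem}\label{th:main}
Let \eqref{eq:fin} hold, let $(f_\eps,g_\eps)$ be the normalized Schr\"odinger potentials, and let $\eps_n\to0$.
\begin{itemize}
\item[(a)] Along a subsequence, $f_{\eps_n}$ and $g_{\eps_n}$ converge a.s.\ to finite limits.
\item[(b)] If $f_{\eps_n}\to f$ and $g_{\eps_n}\to g$ in probability, then both convergences hold a.s., without passing to a subsequence. Moreover, $(f,g)$ are Kantorovich potentials and $f_{\eps_n}\oplus g_{\eps_n}\to f\oplus g$ in $L^1(\pi)$ for every $\pi\in\Pfin$.
\item[(c)] Whether or not the sequences converge, both pairs
\[
 \big(\limsup_n f_{\eps_n},\,\liminf_n g_{\eps_n}\big)\qquad\text{and}\qquad\big(\liminf_n f_{\eps_n},\,\limsup_n g_{\eps_n}\big)
\]
are Kantorovich potentials (not necessarily normalized).
\item[(d)] If $c\in L^p(P)$ for some $1\le p<\infty$, then $\sup_n|f_{\eps_n}|\in L^p(\mu)$ and $\sup_n|g_{\eps_n}|\in L^p(\nu)$. In particular, the potentials in \textup{(a)} and \textup{(b)} converge in $L^p$.
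\end{itemize}
If the normalized Kantorovich potentials $(f_0,g_0)$ are a.s.\ unique, then
\[
 \lim_{\eps\to0}f_\eps(x)=f_0(x)\quad\text{and}\quad\lim_{\eps\to0}g_\eps(y)=g_0(y)
\]
for all $x$ outside one $\mu$-nullset and all $y$ outside one $\nu$-nullset.
\end{theorem}

The starting point for this work is the theorem of Nutz and Wiesel \cite[Theorem~1.1]{NW22}. For continuous $c\in L^1(P)$ on Polish spaces, they show that the potentials are strongly compact in $L^1$ and that cluster points are Kantorovich potentials. Their proof uses the continuity of $c$ to obtain approximate equicontinuity on large sets. For discontinuous costs, the results we are aware of give weak compactness. Brizzi, De~Pascale and Kausamo \cite[Proposition~4.1]{BDK25} treat lower semicontinuous costs whose averages in each variable are bounded, and obtain weak-$*$ cluster points in $L^\infty$. Brannan and Gerolin \cite[Theorems~1.5 and~1.6]{BG27} treat measurable $c\in L^1(P)$ and obtain weak cluster points in $L^1$. Both papers identify the limiting dual problem as the one with the $P$-a.s.\ constraint.

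Theorem~\ref{th:main} goes further in three respects. First, the compactness is strong without any regularity of the cost, so that the weak limits in \cite{BG27,BDK25} are norm limits (Remark~\ref{rk:norm}). Second, integrability is replaced by \eqref{eq:fin}, without which the objective in \eqref{eq:EOT} is identically infinite. This admits heavy tails and singular costs, as well as hard constraints where $c=\infty$ on a set of positive measure. Third, the convergence is pointwise and, for $c\in L^p(P)$, dominated. As far as we know, this last aspect is new even in the setting of \cite{NW22}, where almost sure convergence is obtained along subsequences. Locally uniform convergence is available when the potentials are equicontinuous; see \cite[Proposition~3.2]{NW22} and \cite{GT21}. For quadratic cost, more is known under conditions on the marginals, including convergence of gradients \cite{CCGT} and uniform rates \cite{LR25}.

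Two separate arguments underlie the theorem. For compactness, suppose that $f_{\eps_n}$ and $g_{\eps_n}$ oscillate. Being functions of different variables, they do so independently under $P$. Hence the upper edges of the two oscillations still satisfy the dual constraint, which contradicts optimality. For pointwise convergence, we prove the maximal inequality
\begin{equation}\label{eq:weaktype}
 \nu\Big\{\sup_{\eta\in T}(g_\eps-g_\eta)>2\delta\Big\}\le
 \mu\Big\{\sup_{\eta\in T}(f_\eta-f_\eps)>\delta\Big\}+\frac{I_\eps-I_{0+}+\eps}{\delta}
\end{equation}
for all countable $T\subset(0,\eps]$ and $\delta>0$. Upward deviations of a potential are easily controlled through \eqref{eq:SE}, and \eqref{eq:weaktype} transfers this control to the downward deviations of the other potential. The inequality comes from the supermodularity of the dual objective. That property is well known; L\'eger and Sylvestre \cite{LS25} use it to compare potentials for different marginals. Here it is combined with monotonicity in $\eps$ to compare arbitrarily many values of $\eps$ with no accumulation of errors.

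Section~\ref{se:aux} contains preliminaries and the compactness argument. The maximal inequality is derived in Section~\ref{se:max} and Theorem~\ref{th:main} is proved in Section~\ref{se:proof}. Section~\ref{se:classical} relates the limit to classical duality and to large deviations. Section~\ref{se:multi} treats several marginals, where compactness persists but the $L^1(\pi)$-convergence in~(b) can fail.

\section{Auxiliary Results}\label{se:aux}

With Section~\ref{se:multi} in mind, we allow here for $N\ge2$ countably generated probability spaces $(\X_i,\mu_i)$. We set $P=\mu_1\otimes\dots\otimes\mu_N$, define $\Pi$, $\Pfin$, $I_\eps$ and $I_{0+}$ as above, and assume \eqref{eq:fin}. A \emph{tuple} $\ff=(f^1,\dots,f^N)$ consists of measurable functions $f^i:\X_i\to\R$, and $\oplus\ff$ denotes the function $\sum_if^i(x_i)$.

If $\mu_i(A)>0$ and $u:\X_i\to\R$ is measurable, let $m_A(u)$ be the unique zero of the decreasing function $t\mapsto\int_A\arctan(u-t)\,d\mu_i$. Clearly $m_A(u+b)=m_A(u)+b$ for $b\in\R$. Suppose that $(u_n)$ is bounded in probability on $A$. Then the corresponding functions of $t$ approach their limits at $\pm\infty$ uniformly in $n$, so that $m_A(u_n)$ is bounded. Their slopes are also bounded away from zero on bounded intervals, uniformly in $n$, so that
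\begin{equation}\label{eq:center}
 u_n-v_n\to0\text{ in probability on }A\quad\Longrightarrow\quad m_A(u_n)-m_A(v_n)\to0 .
\end{equation}

The first lemma recovers a tuple from its sum. It is in the spirit of the closedness results for sum spaces in \cite{BL92,RT97}.

\begin{lemma}\label{le:sums}
Let $S$ be a measurable set such that some coupling is equivalent to $P|_S$. There is an at most countable list of conditions of the form $\int_A\arctan f^i\,d\mu_i=0$ such that, calling a tuple normalized if it satisfies them, the following hold.
\begin{itemize}
\item[(i)] For every tuple there is an a.s.\ unique normalized tuple with the same sum a.s.\ on $S$.
\item[(ii)] If $\ff_n$ are normalized and $(\oplus\ff_n)$ is bounded (convergent) in probability on $S$, then each $(f^i_n)_n$ is bounded (convergent) in probability.
\end{itemize}
If $P(S)=1$, one can take the conditions $\int\arctan f^i\,d\mu_i=0$ for $i<N$.
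\end{lemma}

\begin{proof}
Fix $i$ and write points as $(x,z)$, where $x\in\X_i$ and $z$ collects the other coordinates. Let $\lambda=\bigotimes_{j\ne i}\mu_j$. By assumption, the section $S_x$ satisfies $\lambda(S_x)>0$ for a.e.\ $x$. Let $Z_1,Z_2,\dots$ be the sets of positive $\lambda$-measure in a countable generating algebra, starting with the whole space. As this algebra approximates $S_x$ in measure, for a.e.\ $x$ there is a first $k$ with $\lambda(S_x\cap Z_k)\ge\frac34\lambda(Z_k)$. Up to a nullset, the value of $k$ partitions $\X_i$ into countably many \emph{cells} of positive measure. For $x,x'$ in the same cell $A$, we have $\lambda(S_x\cap S_{x'})\ge\kappa_A:=\lambda(Z_k)/2$.

Let $F=\oplus\ff$ and $t>0$. If $|f^i(x)-f^i(x')|>2t$, then for each $z$, one of $|F(x,z)|$ and $|F(x',z)|$ exceeds $t$. Integrating over $z\in S_x\cap S_{x'}$ and then over $(x,x')$,
\[
 \kappa_A\,(\mu_i\otimes\mu_i)\{(x,x')\in A^2:|f^i(x)-f^i(x')|>2t\}\le2P(S\cap\{|F|>t\}).
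\]
For a median $b$ of $f^i$ on $A$, it follows that
\begin{equation}\label{eq:median}
 \mu_i(A\cap\{|f^i-b|>2t\})\le\frac{4}{\kappa_A\mu_i(A)}\,P(S\cap\{|F|>t\}).
\end{equation}
Define $\hat f^i:=f^i-m_A(f^i)$ on each cell $A$. If $(\oplus\ff_n)$ is bounded in probability on $S$, then \eqref{eq:median} shows that $(\hat f^i_n)$ is bounded in probability on $A$. If $(\oplus\ff_n)$ converges, we apply \eqref{eq:median} to $\ff_n-\ff_k$ and find constants $b_{nk}$ with $\hat f^i_n-\hat f^i_k-b_{nk}\to0$ in probability on $A$ as $n,k\to\infty$. Now \eqref{eq:center} yields $b_{nk}\to0$, so that $(\hat f^i_n)$ converges in probability on $A$.

It remains to handle the constants $m_A(f^i)$. Let $\cA$ be the collection of all cells, those of different factors being regarded as distinct, and let $L$ be the real vector space with basis $\cA$. Let $L_0\subset L$ be spanned by the formal sums $A_1+\dots+A_N$, where $A_i$ is a cell of $\X_i$ and the box $Q=A_1\times\dots\times A_N$ satisfies $P(Q\cap S)>0$. Choose $\cA_0\subset\cA$ spanning an algebraic complement of $L_0$. A tuple $\ff$ defines a linear functional $\ell_\ff$ on $L$ by $\ell_\ff(A)=m_A(f^i)$ for cells $A$ of $\X_i$. We call $\ff$ normalized if $\ell_\ff$ vanishes on $\cA_0$.

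Given $\ff$, let $\ell$ be the linear functional that vanishes on $L_0$ and equals $\ell_\ff$ on $\cA_0$. Subtracting $\ell(A)$ on each cell $A$ normalizes $\ff$ and preserves its sum a.s.\ on $S$. In the situation of (ii), we have
\[
 \ell_{\ff_n}(A_1+\dots+A_N)=\oplus\ff_n-\oplus\hat\ff_n\quad\text{on }Q\cap S
\]
for every box as above. Hence $(\ell_{\ff_n})$ is pointwise bounded (convergent) on $L_0$, and then on $L$ by the normalization. It follows that $(f^i_n)$ is bounded (convergent) in probability on each cell, which proves (ii). Uniqueness in (i) follows by applying (ii) to an alternating sequence. If $P(S)=1$, each factor is a single cell and we may take the first $N-1$ of them as $\cA_0$.
\end{proof}

Next, we record the structure of the minimizers, following Csisz\'ar's argument~\cite{Cs75}.

\begin{lemma}\label{le:structure}
The problem \eqref{eq:EOT} has a unique minimizer $\pi_\eps$. There is a measurable set $S\subset\{c<\infty\}$ such that $\pi_\eps\sim P|_S$ for all $\eps>0$ and $\pi(S)=1$ for all $\pi\in\Pfin$. If $c<\infty$ a.s., one can take $S=\{c<\infty\}$. There is a unique normalized tuple $\ff_\eps$ such that $F_\eps:=\oplus\ff_\eps$ satisfies $d\pi_\eps/dP=e^{(F_\eps-c)/\eps}$ a.s.\ on $S$. Finally,
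\begin{equation}\label{eq:pyth}
 F_\eps\in L^1(\pi)\quad\text{and}\quad\int F_\eps\,d\pi\ge\int F_\eps\,d\pi_\eps=I_\eps\qquad\text{for all }\pi\in\Pfin.
\end{equation}
\end{lemma}

\begin{proof}
Up to an additive constant, the objective is $\eps H(\pi|R)$ for the probability $dR\propto e^{-c/\eps}dP$. By \cite[Theorems~2.1 and~2.2]{Cs75}, on a convex, variation-closed set of probabilities where it is not identically infinite, $H(\cdot|R)$ has a unique minimizer $\pi_*$, and $H(\pi|R)\ge H(\pi|\pi_*)+H(\pi_*|R)$ on that set. Thus $\pi_\eps$ exists, is unique, and
\begin{equation}\label{eq:csiszar}
 \int c\,d\pi+\eps H(\pi|P)\ge I_\eps+\eps H(\pi|\pi_\eps),\qquad\pi\in\Pfin.
\end{equation}
In particular, $\pi\ll\pi_\eps$ for all $\pi\in\Pfin$, and $S:=\{d\pi_1/dP>0,\ c<\infty\}$ has the stated properties. Put $F_\eps:=c+\eps\log(d\pi_\eps/dP)$ on $S$. Under $\pi\in\Pfin$, we have $F_\eps=c+\eps\log\frac{d\pi}{dP}-\eps\log\frac{d\pi}{d\pi_\eps}$ with three integrable terms, so that \eqref{eq:csiszar} gives \eqref{eq:pyth}.

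Let $h\in L^\infty(\pi_\eps)$ annihilate the sums of all bounded tuples. For small $|t|$, the measure $(1+th)\pi_\eps$ is a coupling with objective value $I_\eps+t\int hF_\eps\,d\pi_\eps+O(t^2)$, and hence $\int hF_\eps\,d\pi_\eps=0$. By the Hahn--Banach theorem, $F_\eps$ is an $L^1(\pi_\eps)$-limit of sums of tuples. By Lemma~\ref{le:sums}, it is itself the sum of a unique normalized tuple a.s.\ on $S$.

Finally, let $c<\infty$ a.s. Take independent samples $\xi_1,\dots,\xi_N$ from $\pi_1$ and let $\zeta_j$ be the point whose $i$-th coordinate is that of $\xi_{i+j}$, with indices modulo $N$. Each $\zeta_j$ has law $P$. For the event $G=\{\max_jc(\zeta_j)\le M\}$, the measure
\[
 \pi':=\frac1N\sum_{j=1}^N\big[\mathbb P(\{\zeta_j\in\cdot\}\cap G)+\mathbb P(\{\xi_j\in\cdot\}\setminus G)\big]
\]
is a coupling, because the $i$-th coordinates of the $\zeta_j$ are a permutation of those of the $\xi_j$. As $\pi'\le P|_{\{c\le M\}}+\pi_1$, we have $\pi'\in\Pfin$ and thus $\pi'(S)=1$. Letting $M\to\infty$ yields $P(S)=1$.
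\end{proof}

From now on, $c=\infty$ outside $S$. The following lemma will identify all our limits.

\begin{lemma}\label{le:limit}
Let $\eps_n\to0$ and let $W_n$ be real measurable functions with
\[
 \eps_n\int e^{(W_n-c)/\eps_n}\,dP\to0.
\]
Let $\pi\in\Pfin$. Then $(W_n-c)^+\to0$ in $L^1(\pi)$. If $W_n\to W$ in probability, then $W\le c$ $P$-a.s.\ and $\int W\,d\pi\ge\limsup_n\int W_n\,d\pi$. If moreover $\int W_n\,d\pi\to\int W\,d\pi>-\infty$, then $W_n\to W$ in $L^1(\pi)$.
\end{lemma}

\begin{proof}
Young's inequality $t^+r\le e^t+r(\log r)^+$ with $r=d\pi/dP$ gives
\[
 \int(W_n-c)^+\,d\pi\le\eps_n\int e^{(W_n-c)/\eps_n}\,dP+\eps_n\big(H(\pi|P)+1\big)\to0 .
\]
The choice $\pi=\pi_1$ shows that $W\le c$ a.s.\ on $S$, and outside $S$ this is trivial. The other claims follow from the lemmas of Fatou and Scheff\'e for $(c-W_n)^+\to c-W$.
\end{proof}

We come to the compactness argument. In the language of Young measures, the function $f^i$ below is the upper endpoint of the support of the Young measure generated by $(f^i_{\eps_n})$.

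\begin{lemma}\label{le:compact}
Let $\eps_n\to0$. The sequences $(f^i_{\eps_n})_n$, $1\le i\le N$, are bounded in probability and converge in probability along a common subsequence.
\end{lemma}

\begin{proof}
Write $f^i_n=f^i_{\eps_n}$, $F_n=F_{\eps_n}$ and $\rho_n=e^{(F_n-c)/\eps_n}$. By Lemma~\ref{le:limit}, $\int F_n^+\,d\pi_1$ is bounded, and $\int F_n\,d\pi_1\ge0$ by \eqref{eq:pyth}. Hence $(F_n)$ is bounded in $L^1(\pi_1)$, and the first claim follows from Lemma~\ref{le:sums}.

By a diagonal argument, we may assume that $\1_{\{f^i_n>q\}}$ converges weakly in $L^2(\mu_i)$ to some $w^i_q:\X_i\to[0,1]$, for all $i$ and $q\in\Q$. Define
\[
 f^i(x):=\sup\{q\in\Q:\ w^i_q(x)>0\}.
\]
Boundedness in probability implies $\int w^i_q\,d\mu_i\to1$ as $q\to-\infty$, so that $f^i>-\infty$ a.s. We claim that
\begin{equation}\label{eq:edge}
 f^1(x_1)+\dots+f^N(x_N)\le c(x_1,\dots,x_N)\quad P\text{-a.s.}
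\end{equation}
Let $q_1,\dots,q_N$ and $\delta>0$ be rational, and let $E=\{c\le\sum_iq_i-\delta\}$. Testing against product functions shows that $\prod_i\1_{\{f^i_n(x_i)>q_i\}}$ converges weakly in $L^2(P)$ to $\prod_iw^i_{q_i}(x_i)$. As $\rho_n$ is a probability density,
\[
 \int_E\prod_iw^i_{q_i}\,dP=\lim_n\int_E\prod_i\1_{\{f^i_n>q_i\}}\,dP\le\limsup_nP\{\rho_n>e^{\delta/\eps_n}\}=0 .
\]
Thus, outside one $P$-nullset, $\sum_iq_i\le c$ holds whenever all $w^i_{q_i}(x_i)$ are positive. Taking suprema gives \eqref{eq:edge}. Since $c<\infty$ $\pi_1$-a.s., we also see that each $f^i$ is a.s.\ finite.

Let $\delta>0$ and $A_q=\{q-\delta\le f^i<q\}$ for $q\in\Q$. As $w^i_q=0$ on $A_q$,
\[
 \mu_i(A_q\cap\{f^i_n>f^i+\delta\})\le\mu_i(A_q\cap\{f^i_n>q\})\to0 .
\]
The countably many sets $A_q$ cover $\X_i$ up to a nullset, and we conclude that
\begin{equation}\label{eq:onesided}
 (f^i_n-f^i)^+\to0\quad\text{in probability.}
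\end{equation}

For the other direction, we use the truncation $\tau(s)=(s\wedge1)\vee(1-N)$. It satisfies $\sum_{i=1}^N\tau(s_i)\le(\sum_{i=1}^Ns_i)^+$: the left side is nonpositive if some $s_i\le1-N$, and otherwise $\tau(s_i)\le s_i$ for all $i$. We take $s_i=f^i-f^i_n$, integrate with respect to the coupling $\pi_{\eps_n}$, and use \eqref{eq:edge} to find
\[
 \sum_{i=1}^N\int\tau(f^i-f^i_n)\,d\mu_i\le\int(c-F_n)^+\,d\pi_{\eps_n}=\eps_n\int\rho_n(\log\rho_n)^-\,dP\le\eps_n .
\]
By \eqref{eq:onesided}, the negative parts of the bounded integrands on the left tend to zero in $L^1$. Hence so do the positive parts, and $f^i_n\to f^i$ in probability.
\end{proof}

The last lemma is specific to two marginals. It goes back to Simons \cite{Si77}; see also \cite[Lemma~1.1]{BS11}.

\begin{lemma}\label{le:indep}
Let $N=2$, let $u,v$ be a.s.\ finite and measurable, and let $\pi,\pi'\in\Pi$. If $(u\oplus v)^+$ is integrable under both, then $\int u\oplus v\,d\pi=\int u\oplus v\,d\pi'$.
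\end{lemma}

\begin{proof}
The identity holds for the truncations $u_M,v_M$ of $u,v$ to $[-M,M]$. Since $(u_M\oplus v_M)^\pm$ increases to $(u\oplus v)^\pm$ as $M\to\infty$, monotone convergence applies.
\end{proof}

\section{A Maximal Inequality}\label{se:max}

We return to two marginals, so that $F_\eps=f_\eps\oplus g_\eps$. The normalization plays no role in this section, and the two marginals can be interchanged throughout.

Let $\cL$ be the set of sums $W=u\oplus v$ that are integrable under every $\pi\in\Pfin$. By Lemma~\ref{le:indep}, $J(W):=\int W\,d\pi$ does not depend on $\pi\in\Pfin$, and by \eqref{eq:pyth}, $F_\eps\in\cL$ with $J(F_\eps)=I_\eps$. The dual objective of \eqref{eq:EOT} is
\[
 D_\eps(W):=J(W)-\int\phi_\eps(W-c)\,dP,\qquad\phi_\eps(s):=\eps(e^{s/\eps}-1),
\]
where $\phi_\eps(-\infty)=-\eps$. Note that $\phi_\eps(s)$ is convex in $s$ and nonincreasing in $\eps$. Thus $D_\eps(W)$ is nondecreasing in $\eps$. Computing $J$ with $\pi_\eps$ and using \eqref{eq:density}, we get
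\begin{equation}\label{eq:gap}
 I_\eps-D_\eps(W)=\eps\int\psi\Big(\frac{W-F_\eps}{\eps}\Big)\,d\pi_\eps,\qquad\psi(t):=e^t-1-t\ge0 .
\end{equation}
In particular, $F_\eps$ maximizes $D_\eps$ over $\cL$.

\begin{lemma}\label{le:lattice}
Let $\eta>0$ and let $W=u\oplus v\in\cL$ satisfy $D_\eta(W)>-\infty$. Then $W':=(u\vee f_\eta)\oplus(v\wedge g_\eta)$ belongs to $\cL$, and $D_\eta(W')\ge D_\eta(W)$.
\end{lemma}

\begin{proof}
Let $W''=(u\wedge f_\eta)\oplus(v\vee g_\eta)$. Then $W'+W''=W+F_\eta$, and both $W'$ and $W''$ are at most $W\vee F_\eta$. Hence both lie between $W\wedge F_\eta$ and $W\vee F_\eta$. It follows that they belong to $\cL$ and, by convexity, that
\[
 \phi_\eta(W'-c)+\phi_\eta(W''-c)\le\phi_\eta(W-c)+\phi_\eta(F_\eta-c).
\]
Therefore $D_\eta(W')+D_\eta(W'')\ge D_\eta(W)+D_\eta(F_\eta)$, and $D_\eta(W'')\le D_\eta(F_\eta)$ gives the claim.
\end{proof}

Set $\Delta_\eps:=I_\eps-I_{0+}+\eps$, which tends to zero as $\eps\to0$. The bounds below do not depend on the cardinality of $T$.

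\begin{proposition}\label{pr:max}
Let $T\subset(0,\eps]$ be finite and nonempty, and define
\[
 \overline f:=\max_{\eta\in T}f_\eta,\qquad\underline g:=\min_{\eta\in T}g_\eta,\qquad W:=\overline f\oplus\underline g.
\]
Then $W\in\cL$ and
\begin{equation}\label{eq:max}
 \int|W-F_\eps|\,d\pi_\eps\le\Delta_\eps,\qquad\eps\int e^{(W-c)/\eps}\,dP\le2\Delta_\eps .
\end{equation}
Moreover, for $1\le p<\infty$ and a constant $C_p$ depending only on $p$,
\begin{equation}\label{eq:Lp}
 \|(\underline g)^-\|_{L^p(\nu)}\le\|(\overline f)^+\|_{L^p(\mu)}+C_p\,\eps .
\end{equation}
The inequality \eqref{eq:weaktype} holds for every countable $T\subset(0,\eps]$.
\end{proposition}

\begin{proof}
List $T$ in increasing order, $\eta_1<\dots<\eta_m$. Given $W_0=u_0\oplus v_0\in\cL$ with $D_{\eta_1}(W_0)>-\infty$, define
\[
 u_k=u_{k-1}\vee f_{\eta_k},\qquad v_k=v_{k-1}\wedge g_{\eta_k},\qquad W_k=u_k\oplus v_k .
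\]
Lemma~\ref{le:lattice} and the monotonicity of $D_\eta$ in $\eta$ show inductively that $W_k\in\cL$ and
\begin{equation}\label{eq:chain}
 D_{\eta_1}(W_0)\le D_{\eta_1}(W_1)\le D_{\eta_2}(W_1)\le D_{\eta_2}(W_2)\le\dots\le D_{\eta_m}(W_m)\le D_\eps(W_m).
\end{equation}

First take $(u_0,v_0)=(f_{\eta_1},g_{\eta_1})$. Then $W_m=W$, and \eqref{eq:chain} yields $D_\eps(W)\ge I_{\eta_1}\ge I_{0+}$. By \eqref{eq:gap},
\[
 \eps\int\Big[\psi\Big(\frac{W-F_\eps}{\eps}\Big)+1\Big]\,d\pi_\eps\le\Delta_\eps .
\]
Since $e^t\ge2t$, the function $\psi(t)+1=e^t-t$ dominates both $|t|$ and $e^t/2$. This proves \eqref{eq:max}. Under $\pi_\eps$ we have $g_\eps-\underline g\le\overline f-f_\eps+|W-F_\eps|$, so that Markov's inequality gives \eqref{eq:weaktype} for finite $T$. The countable case follows by exhaustion.

For \eqref{eq:Lp}, we may assume $(\overline f)^+\in L^p(\mu)$. Let $G=-\underline g$ and $t\in\R$, and now take $(u_0,v_0)=(t,-t)$. Then $W_0=0$ and
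\[
 W_m(x,y)=(\overline f(x)-t)^+-(G(y)-t)^+ .
\]
As $W_m\in\cL$, we see that $h(t):=\int(G-t)^+\,d\nu$ is finite. All $W_k$ vanish outside the set $E=\{(x,y):\overline f(x)>t\text{ or }G(y)>t\}$. Summing the inequalities $D_{\eta_k}(W_k)\ge D_{\eta_k}(W_{k-1})$ and using $\phi_{\eta_k}\ge\phi_{\eta_{k+1}}$, we obtain
\begin{align*}
 J(W_m)&\ge\sum_{k=1}^m\int_E\big[\phi_{\eta_k}(W_k-c)-\phi_{\eta_k}(W_{k-1}-c)\big]\,dP\\
 &\ge\int_E\big[\phi_{\eta_m}(W_m-c)-\phi_{\eta_1}(-c)\big]\,dP\ \ge\ -\eps P(E),
\end{align*}
where the last step uses $\phi_{\eta_m}\ge-\eps$ and $c\ge0$. The function $h$ is Lipschitz with $h'(t)=-\nu\{G>t\}$ a.e. Thus, for a.e.\ $t$,
\[
 h(t)+\eps h'(t)\le\int(\overline f-t)^+\,d\mu+\eps\mu\{\overline f>t\}\le\int(\overline f+\eps-t)^+\,d\mu .
\]
Multiplying by $e^{t/\eps}$ and integrating from $-\infty$ gives
\[
 \int(G-t)^+\,d\nu\le\int_0^\infty\!\!\int\big(\overline f+\eps(1+r)-t\big)^+\,d\mu\;e^{-r}\,dr,\qquad t\in\R .
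\]
For $p=1$ we set $t=0$. For $p>1$ we integrate against $p(p-1)t^{p-2}\,dt$ on $(0,\infty)$, which turns $(s-t)^+$ into $(s^+)^p$. In both cases, Minkowski's inequality yields \eqref{eq:Lp} with $C_p^p=\int_0^\infty(1+r)^pe^{-r}\,dr$.
\end{proof}

\section{Proof of the Main Result}\label{se:proof}

We abbreviate $f_n=f_{\eps_n}$ and $g_n=g_{\eps_n}$. Part (a) of the theorem follows from Lemma~\ref{le:compact}. Steps 1--3 below prove (b) and the final assertion, Step~4 proves (d), and Step~5 proves (c). We shall use twice that, by \eqref{eq:SE},
\begin{equation}\label{eq:upper}
 f_\eps(x)\le\sup_{y\in B}\,[c(x,y)-g_\eps(y)]-\eps\log\nu(B)
\end{equation}
for every $x\in\X$ and every measurable $B\subset\{c(x,\cdot)<\infty\}$ with $\nu(B)>0$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textit{Step 1.} Suppose that $f_n\to f$ and $g_n\to g$ in probability, and let $\pi\in\Pfin$. Lemma~\ref{le:limit} applies to $W_n=f_n\oplus g_n$, and $\int W_n\,d\pi=I_{\eps_n}\to I_{0+}$. Hence $f\oplus g\le c$ a.s.\ and $\int f\oplus g\,d\pi\ge I_{0+}$. On the other hand, Lemma~\ref{le:indep} implies the weak duality
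\begin{equation}\label{eq:weakdual}
 u\oplus v\le c\quad P\text{-a.s.}\quad\Longrightarrow\quad\int u\oplus v\,d\pi\le\inf_{\pi'\in\Pfin}\int c\,d\pi'=I_{0+}.
\end{equation}
Thus $(f,g)$ are Kantorovich potentials, and the last part of Lemma~\ref{le:limit} gives the convergence in $L^1(\pi)$. By dominated convergence, $(f,g)$ is normalized.

If the normalized Kantorovich potentials are unique, this and (a) show that $(f_\eps,g_\eps)\to(f_0,g_0)$ in probability as $\eps\to0$. Both (b) and the final assertion are therefore reduced to the following claim, with $T=\{\eps_n:n\ge1\}$ and $T=(0,1]$, respectively:

\smallskip
\emph{Let $T\subset(0,\infty)$ satisfy $\inf T=0$. If $(f_\eps,g_\eps)\to(f,g)$ in probability as $\eps\to0$ in $T$, then the convergence holds pointwise outside fixed nullsets.}
\smallskip

In the next two steps, all limits are taken along $T$.

\medskip
\textit{Step 2.} We show that $\limsup_\eps f_\eps\le f$ outside a nullset. Let
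\[
 g^c(x):=\essinf_{y}\,[c(x,y)-g(y)],
\]
the essential infimum being taken under $\nu$. By Fubini's theorem, $g^c$ is measurable, $f\le g^c$ a.s., and $\tilde f:=g^c\wedge(f+1)$ satisfies $\tilde f\oplus g\le c$ a.s. As $(f,g)$ attains the bound in \eqref{eq:weakdual}, we have $\int(\tilde f-f)\,d\mu\le0$. Hence $f=g^c$ a.s.

Fix any $x$ with $f(x)=g^c(x)\in\R$, and let $\delta>0$. The set $B=\{c(x,\cdot)-g<f(x)+\delta\}$ has positive measure, and $B_\eps=B\cap\{g_\eps\ge g-\delta\}$ satisfies $\nu(B_\eps)\to\nu(B)$. Using $B_\eps$ in \eqref{eq:upper} gives $\limsup_\eps f_\eps(x)\le f(x)+2\delta$, and $\delta$ was arbitrary.

\medskip
\textit{Step 3.} We show that $\liminf_\eps g_\eps\ge g$ outside a nullset. As the $\sigma$-field is countably generated, the space $L^0(\mu)$ with convergence in probability is separable and metrizable. Hence there is a countable $T_0\subset T$ such that $\{(\eta,f_\eta):\eta\in T_0\}$ is dense in $\{(\eta,f_\eta):\eta\in T\}\subset\R\times L^0(\mu)$. Define
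\[
 \overline f_\eps:=\sup_{\eta\in T_0,\,\eta<\eps}f_\eta,\qquad\underline g_\eps:=\inf_{\eta\in T_0,\,\eta<\eps}g_\eta .
\]
As $\eps\downarrow0$, the functions $\underline g_\eps$ increase to some $g_*$, and by Step~2, the functions $\overline f_\eps$ decrease to a limit that is at most $f$ a.s. Since $f_\eps\to f$ in probability, \eqref{eq:weaktype} yields
\[
 \nu\{g_\eps-g_*>2\delta\}\le\nu\{g_\eps-\underline g_\eps>2\delta\}\le\mu\{\overline f_\eps-f_\eps>\delta\}+\Delta_\eps/\delta\to0
\]
for every $\delta>0$. Therefore $g_*\ge g$ a.s.

To pass from $T_0$ to $T$, let $\eta\in T$ with $\eta<\eps$. Choose $\eta_k\in T_0\cap(0,\eps)$ with $\eta_k\to\eta$ and $f_{\eta_k}\to f_\eta$ a.s. For \emph{every} $y\in\Y$, Fatou's lemma in \eqref{eq:SE} gives
\[
 e^{-g_\eta(y)/\eta}\le\liminf_ke^{-g_{\eta_k}(y)/\eta_k}\le e^{-\underline g_\eps(y)/\eta}.
\]
Thus $g_\eta\ge\underline g_\eps$ everywhere, and $\liminf_\eps g_\eps\ge g_*$ everywhere. Steps 2 and 3, together with their versions for interchanged marginals, prove the claim.

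\medskip
\textit{Step 4.} From here on, $\eps_n\to0$ is arbitrary and $\bar\eps=\max_n\eps_n$. Given $\gamma\in(0,1)$, Lemma~\ref{le:compact} provides $K_\gamma$ with $\nu\{g_n<-K_\gamma\}\le\gamma/2$ for all $n$. Taking $B=\{c(x,\cdot)\le M,\ g_n\ge-K_\gamma\}$ in \eqref{eq:upper}, we see that
\begin{equation}\label{eq:quantile}
 \nu\{c(x,\cdot)\le M\}\ge\gamma\quad\Longrightarrow\quad\sup_nf_n(x)\le M+K_\gamma+\bar\eps\log(2/\gamma).
\end{equation}
For a.e.\ $x$ we have $\nu(S_x)>0$, so that the condition on the left holds for some $M<\infty$ and $\gamma>0$. Thus $\sup_nf_n<\infty$ a.s. Letting $\delta\to\infty$ in \eqref{eq:weaktype} with $\eps=\bar\eps$ then shows that $\inf_ng_n>-\infty$ a.s. By symmetry,
\begin{equation}\label{eq:supfinite}
 \sup_n|f_n|<\infty\quad\mu\text{-a.s.},\qquad\sup_n|g_n|<\infty\quad\nu\text{-a.s.}
\end{equation}

If $c\in L^p(P)$, Markov's inequality allows us to use \eqref{eq:quantile} with $\gamma=1/2$ and $M=2\int c(x,y)\,\nu(dy)$. Hence $(\sup_nf_n)^+\in L^p(\mu)$. By \eqref{eq:Lp} and monotone convergence, $(\inf_ng_n)^-\in L^p(\nu)$. Interchanging the marginals completes the proof of (d).

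\medskip
\textit{Step 5.} By \eqref{eq:supfinite}, the functions $u=\limsup_nf_n$ and $v=\liminf_ng_n$ are a.s.\ finite. If $k(n)\ge n$ is chosen large enough, then
\[
 W_n:=\Big(\max_{n\le k\le k(n)}f_k\Big)\oplus\Big(\min_{n\le k\le k(n)}g_k\Big)\to u\oplus v\quad\text{in probability.}
\]
Let $\eps_n'=\sup_{k\ge n}\eps_k$. By \eqref{eq:max},
\[
 |J(W_n)-I_{\eps_n'}|\le\Delta_{\eps_n'}\to0,\qquad\eps_n'\int e^{(W_n-c)/\eps_n'}\,dP\le2\Delta_{\eps_n'}\to0 .
\]
Lemma~\ref{le:limit} and \eqref{eq:weakdual} show that $(u,v)$ are Kantorovich potentials. The second pair in (c) is treated symmetrically.
\end{proof}

\begin{remark}\label{rk:norm}
(a) The proofs of (a)--(d) use the normalization only to know that $(f_n)$ and $(g_n)$ are bounded in probability. For $c\in L^1(P)$, passing to the normalization $\int f_\eps\,d\mu=\int g_\eps\,d\nu$ of \cite{NW22}, or to $\int g_\eps\,d\nu=0$ as in \cite{BG27}, shifts the potentials by constants. By (d), these constants are bounded along $(\eps_n)$ and converge whenever the potentials do. The theorem therefore holds for those normalizations too. Integrable costs with a lower bound $a\oplus b$, where $a,b$ are integrable as in \cite{BG27}, are covered by considering $c-a\oplus b$.

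(b) For (d), it suffices to have $\gamma>0$, $a\in L^p(\mu)$ and $b\in L^p(\nu)$ such that $\nu\{c(x,\cdot)\le a(x)\}\ge\gamma$ and $\mu\{c(\cdot,y)\le b(y)\}\ge\gamma$ a.s.; see \eqref{eq:quantile}. For instance, constants $a,b$ will do for $c(x,y)=|x-y|^{-s}$ with $s>0$ and atomless marginals on $\R^d$.
\end{remark}

\section{Relation to Classical Duality and Large Deviations}\label{se:classical}

Let $I_0=\inf_{\pi\in\Pi}\int c\,d\pi$ be the Monge--Kantorovich value. It can be strictly smaller than $I_{0+}$; see \cite[Example~5.2]{NW22}. Upper semicontinuity rules this out for a.s.\ finite costs. The passage to an everywhere valid constraint below is that of \cite[Lemma~2.6]{NW22}, for which we give a short argument allowing infinite costs.

\begin{proposition}\label{pr:classical}
Let $\X,\Y$ be Polish, let $c$ be upper semicontinuous and $P$-a.s.\ finite, and let \eqref{eq:fin} hold. Then $I_{0+}=I_0$. A pair $(f,g)$ satisfies \eqref{eq:Kant} if and only if it has $[-\infty,\infty)$-valued versions such that $f\oplus g\le c$ everywhere and $\int f\oplus g\,d\pi=I_0$ for every coupling $\pi$ of finite cost. If $c\in L^1(P)$, such $f$ and $g$ are integrable.
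\end{proposition}

\begin{proof}
Let $(f,g)$ satisfy \eqref{eq:Kant}; such a pair exists by Theorem~\ref{th:main}. For $U$ in a countable base of $\X$, let $\alpha_U=\esssup_Uf$, with $\alpha_U=-\infty$ if $\mu(U)=0$. Redefine $f=-\infty$ where it is infinite and on the nullset $\bigcup_U(U\cap\{f>\alpha_U\})$. Define $\beta_V$ and modify $g$ in the same way. If $f(x)+g(y)>t>c(x,y)$, then $c<t$ on a basic rectangle $U\times V\ni(x,y)$, whereas $\alpha_U+\beta_V>t$. This contradicts the a.s.\ constraint. Hence $f\oplus g\le c$ everywhere.

For any coupling $\pi$ of finite cost, Lemma~\ref{le:indep} now gives $I_{0+}=\int f\oplus g\,d\pi\le\int c\,d\pi$. Thus $I_{0+}\le I_0$. The reverse inequality and the converse implication are immediate. If $c\in L^1(P)$, then $P\in\Pfin$, so that $f\oplus g\in L^1(P)$ and Fubini's theorem applies.
\end{proof}

In particular, Theorem~\ref{th:main} contains \cite[Theorem~1.1]{NW22}. Without integrability of the cost, the $L^1$-statement in Theorem~\ref{th:main}\,(b) has to be about the sum of the potentials.

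\begin{example}
Let $\mu$ be the standard Cauchy distribution, $\nu$ its translate by $1$, and $c(x,y)=(x-y)^2$. With $U_k=[k,k+1)$, the coupling $\sum_{k\in\mathbb Z}\mu|_{U_k}\otimes\nu|_{U_{k+1}}/\mu(U_k)$ has cost at most $4$ and entropy $-\sum_k\mu(U_k)\log\mu(U_k)<\infty$. Thus \eqref{eq:fin} holds. The functions $f_0(x)=-2x$ and $g_0(y)=2y-1$ satisfy $c-f_0\oplus g_0=(y-x-1)^2$, which vanishes under the translation coupling. By Lemma~\ref{le:indep} and Proposition~\ref{pr:classical}, they are Kantorovich potentials, and they are normalized.

For any other Kantorovich potentials $(f_0+u,g_0+v)$, the same proposition gives $u(x)+v(x+1)=0$ and then $|u(x)-u(x')|\le(x-x')^2$ for $x,x'$ in a set of full measure. So $u$ is a.s.\ constant. Theorem~\ref{th:main} shows that $f_\eps(x)\to-2x$ a.s., and this limit is not in $L^1(\mu)$.
\end{example}

Convergence of the potentials in probability implies a large deviations lower bound for $(\pi_{\eps_n})$, and the matching upper bound holds on sets where the convergence is uniform \cite[Proposition~4.1]{NW22}. For continuous costs, an upper bound on compact sets is given in \cite{BGN22}. Almost sure convergence supplies large rectangles on which the two bounds match for all measurable sets.

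\begin{corollary}
In the situation of Theorem~\ref{th:main}\,\textup{(b)}, for every $\delta>0$ there are measurable sets $A,B$ with $\mu(A),\nu(B)\ge1-\delta$ such that
\[
 \lim_{n\to\infty}\eps_n\log\pi_{\eps_n}(E)=-\essinf_E\,(c-f\oplus g)\quad\text{for all measurable }E\subset A\times B,
\]
where the essential infimum is taken under $P$.
\end{corollary}

\begin{proof}
By Egorov's theorem, we can choose $A,B$ on which the potentials converge uniformly. With $\Lambda=c-f\oplus g$, \eqref{eq:density} gives $\pi_{\eps_n}(E)^{\eps_n}=e^{o(1)}\|\1_Ee^{-\Lambda}\|_{L^{1/\eps_n}(P)}$, and this converges to $\|\1_Ee^{-\Lambda}\|_{L^\infty(P)}$.
\end{proof}

\section{Multimarginal Optimal Transport}\label{se:multi}

We return to the $N$ marginals of Section~\ref{se:aux}, with a measurable cost $c$ taking values in $[0,\infty]$ and set to $\infty$ outside $S$. The next result removes continuity and integrability from \cite[Theorem~6.1]{NW22}.

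\begin{theorem}\label{th:multi}
Let \eqref{eq:fin} hold, let $\ff_\eps$ be the normalized potentials of Lemma~\ref{le:structure}, and let $\eps_n\to0$.
\begin{itemize}
\item[(a)] Along a subsequence, $f^1_{\eps_n},\dots,f^N_{\eps_n}$ converge a.s.\ to finite limits.
\item[(b)] If $\ff_{\eps_n}\to\ff$ in probability, then $\ff$ maximizes $\inf_{\pi\in\Pfin}\int\oplus\ff\,d\pi$ among all tuples with $\oplus\ff\le c$ $P$-a.s., and the maximum is $I_{0+}$.
\item[(c)] If $c\in L^1(P)$, the convergence in \textup{(b)} holds in $L^1(\mu_i)$ for every $i$, and $\sum_i\int f^i\,d\mu_i=I_{0+}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{le:compact}. In (b), let $F=\oplus\ff$. Lemma~\ref{le:limit} and \eqref{eq:pyth} show that $F\le c$ a.s.\ and $\int F\,d\pi\ge I_{0+}$ for all $\pi\in\Pfin$. For any tuple satisfying the constraint, the infimum in (b) is at most $\inf_{\Pfin}\int c\,d\pi=I_{0+}$.

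In (c) we have $P\in\Pfin$, so that $F_{\eps_n}$ and $F$ are in $L^1(P)$. By Fubini's theorem, all their summands are integrable, and their integrals do not depend on the coupling. Thus $\int F_{\eps_n}\,dP=I_{\eps_n}\to I_{0+}=\int F\,dP$, and $F_{\eps_n}\to F$ in $L^1(P)$ by Lemma~\ref{le:limit}. Integrating out all variables but one, we find constants $b^i_n$ with $f^i_{\eps_n}-f^i+b^i_n\to0$ in $L^1(\mu_i)$. Convergence in probability forces $b^i_n\to0$.
\end{proof}

The lattice argument of Section~\ref{se:max} requires two marginals. For $N\ge3$ we do not decide whether convergence of the potentials in probability implies almost sure convergence. The $L^1(\pi)$-convergence in Theorem~\ref{th:main}\,(b) does fail, as the following example shows. Its support is modeled on Petrache's example of a cyclically monotone, non-optimal plan \cite{Pe20}.

\begin{example}
Let $N=3$ and $\X_i=\{0,1,2,\dots\}$. Let $E_0=\{(0,0,0)\}$ and, for $k\ge1$, let $E_k$ consist of the three permutations of $(k-1,k-1,k)$. Set $c=1$ on $E_0$, $c=0$ on the other $E_k$, and $c=\infty$ elsewhere. For $t\in[0,1]$, let $\pi^t$ spread the mass
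\[
 p_k(t)=\begin{cases}
 q+t/3,&k=0,\\
 2^{-k}(1-t),&k\text{ odd},\\
 2^{-k}\big(t+\exp(-2^k)\big),&k\ge2\text{ even}
 \end{cases}
\]
uniformly over $E_k$, where $q>0$ makes $\pi^0$ a probability. Each marginal of $\pi^t$ gives mass $p_0+\frac23p_1$ to $0$ and $\frac13p_k+\frac23p_{k+1}$ to $k\ge1$. These masses do not depend on $t$, and they define $\mu_1=\mu_2=\mu_3$. Solving the marginal equations recursively shows that the $\pi^t$, $t\in[0,1]$, are the only couplings of finite cost that are invariant under permuting the coordinates. Since $\mu_i(\{k\})$ is of order $2^{-k}$, the entropy $H(\pi^t|P)$ is bounded in $t$. In particular, \eqref{eq:fin} holds and $S=\bigcup_kE_k$.

By uniqueness, $\pi_\eps$ is permutation invariant, so that $\pi_\eps=\pi^{t_\eps}$ for some $t_\eps$. As $\int c\,d\pi^t=q+t/3$, we have $t_\eps\to0$ and $I_{0+}=q$. Because $p_k(0)>0$ for every $k$,
\[
 F_\eps=c+\eps\log\frac{p_k(t_\eps)}{P(E_k)}\to c\quad\text{on each }E_k .
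\]
On the other hand, $H(\pi^1|\pi^0)=\infty$, so that \eqref{eq:csiszar} rules out $t_\eps=0$. For small $\eps$, the affine function $t\mapsto\int F_\eps\,d\pi^t$ thus has an interior minimum at $t_\eps$ by \eqref{eq:pyth}, and is constant. Consequently,
\[
 \int F_\eps\,d\pi^1=I_\eps\to q\ne q+\tfrac13=\int c\,d\pi^1 .
\]
Hence $(F_{\eps_n})$ does not converge in $L^1(\pi^1)$ for any sequence $\eps_n\to0$, although $\pi^1\in\Pfin$.
\end{example}

\end{document}
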